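\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Prb}{\mathbf P}
\DeclareMathOperator{\Exp}{\mathbf E}
\newcommand{\Hist}{\mathcal H}

\begin{document}

\title[Random 3-iSAT]{Random signed 3-SAT with intervals,\\ without differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Interval-3-SAT (3-iSAT), each literal asks a variable to lie in a subinterval of $[0,1]$. Ballerstein and Theis proved that, with high probability, a Unit Clause algorithm with limited backtracking satisfies a uniformly random formula with $n$ variables and $m\le 2.3n$ clauses.

We give a short proof of this theorem, for the same algorithm, which uses no differential equations, generating functions, or computer calculations. We also show that, for fixed $c<5/2$ and $m\le cn$, deleting the shortest interval from every clause of the random formula leaves, with high probability, a satisfiable 2-iSAT formula. This gives a simpler polynomial-time algorithm with a larger proven range.
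\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ variables with values in $[0,1]$. A \emph{literal} is a condition $x\in I$, where $x$ is a variable and $I\subseteq[0,1]$ is a closed interval. A \emph{$k$-iSAT formula} is a conjunction of \emph{clauses}, each a disjunction of $k$ literals on distinct variables. The task is to find a \emph{satisfying interpretation}: values for the variables which make a literal true in every clause. This is the interval case of signed satisfiability. Chepoi, Creignou, Hermann, and Salzer~\cite{CCHS} give a polynomial-time algorithm which finds a satisfying interpretation of a 2-iSAT formula whenever there is one.

Random 3-iSAT was studied by Ballerstein and Theis~\cite{BT}. Their algorithm combines the Unit Clause rule of Chao and Franco~\cite{CF} with a repair routine in the spirit of Frieze and Suen~\cite{FS}, and it finishes by solving a 2-iSAT formula. Their main theorem says that it succeeds with high probability if there are at most $2.3n$ clauses. The proof treats the inner loop as a queue, analyzes this queue by generating functions, and computes the drifts of three parameters. Wormald's method~\cite{W} then leads to an initial value problem, which is solved numerically. We know of no other proof, and of no improvement of the constant. The related model in which the literals are inequalities was studied by Laus and Theis~\cite{LT}.

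\smallskip\noindent\textbf{In this paper}
we prove the theorem of Ballerstein and Theis by exposing less of the formula. Until two of its variables have values, a clause has no influence on the inner loop, so we do not look at it. The rate at which unit clauses appear is then bounded by an explicit expression in the values assigned so far, and the numbers of 2- and 3-clauses need not be tracked. Maximizing a quadratic shows that this rate stays below $0.998$. The only concentration inequality needed for the inner loop is that of Azuma and Hoeffding. No lemma of~\cite{BT} is assumed.

Our treatment of the final 2-iSAT stage also yields a second algorithm, which has no inner loop: keep the two longest intervals of every clause and solve the resulting 2-iSAT formula. On uniformly random formulas it succeeds with high probability at every fixed ratio $m/n$ below $5/2$. A reader who only wants some polynomial-time algorithm for the ratio $2.3$ needs just Lemma~\ref{lem:chains} and Section~\ref{sec:2isat}.

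Several ingredients are borrowed. Late exposure of independent edges is familiar from propagation processes on random hypergraphs; see Darling and Norris~\cite[Section~3]{DN}. The principle that one conflict can be repaired, while two close together are unlikely, comes from~\cite{FS,BT}. The constants $13/24$ and $3/2$ below appear in~\cite{BT}, and the basic facts on random intervals in Scheinerman~\cite{S}. For 2-iSAT we count ``bicycles'', following Chv\'atal and Reed~\cite{CR}, as do~\cite{BT,LT}.

\smallskip\noindent\textbf{The paper is arranged as follows.}
Section~\ref{sec:algo} describes the algorithms and states the theorems. Section~\ref{sec:intervals} contains two computations with random intervals, and Section~\ref{sec:2isat} deals with 2-iSAT. We analyze the inner loop in Section~\ref{sec:inner} and finish the proof in Section~\ref{sec:outer}.

\smallskip\noindent\textbf{Throughout,}
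whp means with probability tending to $1$ as $n\to\infty$, and uar means uniformly at random. Error terms are uniform in $m$ and in the step indices.

\section{The algorithms for random 3-iSAT}\label{sec:algo}

\subsection{The random model}

A \emph{random interval} is the interval between two independent uniform points of $[0,1]$. A \emph{uniformly random} formula has $m$ independent clauses, each with three distinct variables chosen uar and three independent random intervals. For $m=O(n)$, the probability that some two clauses have the same triple of variables is $O(1/n)$, so it does not matter whether this is allowed.

\subsection{The algorithm of Ballerstein and Theis}

The algorithm gives a value to one new variable $x_t$ in each \emph{step} $t=1,2,\dots$; from then on, $x_t$ is \emph{used}. An \emph{$i$-clause} is a clause with no true literal and exactly $i$ unused variables. A $0$-clause is called \emph{empty}. We write $\bar x(I)$ for the point of $I$ nearest to $1/2$. The steps are grouped into \emph{rounds}, the runs of the inner loop, as shown in Algorithm~\ref{algo}.

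\begin{algorithm}[ht]
\caption{Unit Clause with repair, with stopping parameter $c'$}\label{algo}
\begin{enumerate}[(1)]
\item While the total number of 2- and 3-clauses exceeds $c'$ times the number of unused variables, perform a round:
\begin{enumerate}[(a)]
\item \emph{Free step.} Choose an unused variable uar and set it to $1/2$.
\item \emph{Forced steps.} While there is a 1-clause, choose one, $C$, at random and \emph{serve} it: if $x\in I$ is its remaining literal, set $x:=\bar x(I)$. If $x$ was also the unused variable of another 1-clause $C'$, the step is a \emph{fatality}. In that case, end the step with a repair, if one is permitted.
\end{enumerate}
\item Discard the satisfied clauses and the false literals, delete a random literal from each 3-clause, and solve the resulting 2-iSAT formula by~\cite{CCHS}.
\end{enumerate}
\end{algorithm}

To describe the repair, say that a clause is \emph{opened} in step $t$ if $x_t$ is the second of its variables to be used. We call its first used variable the \emph{anchor}, $x_t$ the \emph{tail}, and the third variable the \emph{head}, and we view the clause as an arc from tail to head.

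A round ends without 1-clauses, and its values are never changed afterwards. Hence every 1-clause was opened in the current round, and its tail is either the free variable $y_0$ of the round or the head of a clause served earlier in the round. Tracing back from $C$ therefore gives a path $y_0\to y_1\to\dots\to y_k=x$ of served clauses. Let $J_i$ be the interval of $y_i$ in the clause $y_i\to y_{i+1}$ for $i<k$, and let $J_k$ be the interval of $x$ in $C'$. The \emph{repair} resets
\[
y_i:=\bar x(J_i)\qquad(i=0,\dots,k).
\]
Let $G$ be the set of clauses which were unsatisfied at the start of the round and have been opened in its previous steps. The repair is \emph{permitted} if it is the first of the round, all anchors in $G$ belong to earlier rounds, and the arcs of $G\setminus\{C'\}$ form a tree.

This restates Algorithms~1--3 of~\cite{BT}. There, 1-clauses are called red, the parts of a round before and after the repair are Phases~I and~II, and permission is decided by the tests (i-9.1)--(i-9.3). In line with the description accompanying that pseudocode, we read the cycle test (i-9.2) as ignoring the cycle closed by $C'$ itself; otherwise no repair would ever take place.

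When a clause is opened, we count one \emph{accident} if its anchor belongs to the current round. We also count one if its head is the head of a clause opened before it in the current round. Thus one clause can cause two accidents. Clauses opened in the same step are taken in any order.

\begin{lemma}\label{lem:accident}
If a round has at most one accident, none of its steps ends with a new empty clause.
\end{lemma}

The following is the main theorem of~\cite{BT}, where the choice $c'=50/39$ is made.

\begin{theorem}\label{thm:main}
Fix $0<c'<3/2$. On a uniformly random 3-iSAT formula with $n$ variables and $m\le2.3n$ clauses, Algorithm~\ref{algo} whp creates no empty clause and finds a satisfying interpretation.
\end{theorem}

\subsection{An algorithm without an inner loop}

The second algorithm deletes from every clause the literal with the shortest interval, and then calls the 2-iSAT algorithm of~\cite{CCHS}.

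\begin{theorem}\label{thm:delete}
Fix $c<5/2$. On a uniformly random 3-iSAT formula with $n$ variables and $m\le cn$ clauses, this algorithm finds a satisfying interpretation with probability $1-O_c(1/n)$.
\end{theorem}

\subsection{Proof of the accident lemma}

\begin{proof}[Proof of Lemma~\ref{lem:accident}]
A step without a fatality creates no empty clause, because its variable lies in no 1-clause other than the one it serves. So consider a fatality. The clauses $C$ and $C'$ have the same head, and this accounts for the one accident. Hence the round has no other fatality, all its anchors belong to earlier rounds, and the clauses it opens, apart from $C'$, have distinct heads. In $G\setminus\{C'\}$, every vertex except $y_0$ thus has exactly one incoming arc, which comes from a variable used earlier. So these arcs form a tree, and the repair is carried out.

Afterwards, a clause opened in this round can be empty only if its head is used. Every used head is the head of a served clause, so the only candidates are $C'$ and the served clauses. Now $C'$ is satisfied by its head, and the clauses on the path are satisfied by their tails. Every other served clause is satisfied by its head, which is off the path and has kept its value.
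\end{proof}

\section{Computations for random intervals}\label{sec:intervals}

A random interval misses a point $v\in[0,1]$ with probability
\[
p(v):=v^2+(1-v)^2=\tfrac12+2\bigl(v-\tfrac12\bigr)^2 .
\]

\begin{lemma}\label{lem:mean}
For a random interval $I$, we have $\Exp p(\bar x(I))=13/24$.
\end{lemma}
\begin{proof}
The distance $d=|\bar x(I)-\frac12|$ satisfies $\Prb[d>u]=2(\frac12-u)^2$ for $0\le u\le\frac12$. Hence $\Exp d^2=\int_0^{1/2}4u(\frac12-u)^2\,du=1/48$.
\end{proof}

Given a distribution on pairs of intervals, take independent samples $(J_1,I_1),(J_2,I_2),\dots$, and for $r\ge1$ put
\[
q_r:=\Prb\bigl[\,I_i\cap J_{i+1}=\emptyset\text{ for all }1\le i<r\,\bigr].
\]
Part~(b) of the next lemma is needed only for Theorem~\ref{thm:delete}.

\begin{lemma}\label{lem:chains}\mbox{}
\begin{enumerate}[(a)]
\item For a pair of independent random intervals, $q_r=3^{1-r}$.
\item For the two longest of three independent random intervals, taken in random order, $q_r\le9\cdot5^{-r}$.
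\end{enumerate}
\end{lemma}
\begin{proof}
Two independent random intervals $I,J$ are disjoint for $8$ of the $24$ orders of their endpoints. This gives~(a).

For each of these $8$ orders, the configurations with lengths $|I|\ge\alpha$ and $|J|\ge\beta$ form a simplex of volume $(1-\alpha-\beta)_+^4/24$. Since $\Prb[|I|\ge\alpha]=(1-\alpha)^2$ and $(1-\alpha-\beta)_+\le(1-\alpha)(1-\beta)$, we get
\begin{equation}\label{eq:disjoint}
\Prb\bigl[I\cap J=\emptyset\bigm||I|\ge\alpha,\ |J|\ge\beta\bigr]\le\tfrac13(1-\alpha)^2(1-\beta)^2 .
\end{equation}
In~(b), let $\alpha_i$ be the length of the interval dropped from the $i$th triple. Then $W_i:=(1-\alpha_i)^2$ is the maximum of three independent uniform variables on $[0,1]$, so $\Exp W_i^2=3/5$. Given all the $\alpha_i$, the retained intervals are independent, and $J_i,I_i$ are random intervals conditioned to have length at least $\alpha_i$. For $r\ge2$, \eqref{eq:disjoint} therefore gives
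\[
q_r\le\Exp\prod_{i=1}^{r-1}\frac{W_iW_{i+1}}3\le3^{1-r}\Bigl(\frac35\Bigr)^{r-2}\le9\cdot5^{-r}.
\]
The case $r=1$ is trivial.
\end{proof}

\section{2-iSAT}\label{sec:2isat}

We view a 2-iSAT formula as a multigraph whose vertices are the variables and whose edges are the clauses. Two consecutive clauses of a path or cycle \emph{clash} at the variable where they meet if their intervals for that variable are disjoint. A \emph{bicycle} consists of a path of $r\ge1$ clauses on $r+1$ distinct variables, with a clash at all but at most two of its inner variables, together with two further clauses all of whose variables lie on the path.

\begin{lemma}\label{lem:bicycle}
Every unsatisfiable 2-iSAT formula contains a bicycle.
\end{lemma}
\begin{proof}
Pass to a minimal unsatisfiable subformula; it is connected. For each of its literals $x\in I$, another clause has a literal $x\in J$ with $I\cap J=\emptyset$. Otherwise we could satisfy all the other clauses and then move $x$ to the nearest point of $I$, which would make no true literal false.

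So every walk can be continued with a clash. Walking in this way until a variable repeats, we find a cycle $Z$, possibly of length two, with a clash at all but at most one of its variables. A cycle is satisfiable, since each clause can be given a variable of its own. Hence some clause outside $Z$ contains a variable $y$ of $Z$. Leave $y$ along this clause, and continue with clashes until the walk meets $Z$ or itself. Set aside the last clause of this walk and one of the two clauses of $Z$ at $y$. The rest of $Z$ and of the walk is a path through all their variables, and at most two of its inner variables lack a clash.
\end{proof}

\begin{proposition}\label{prop:2isat}
Consider $M\le cN$ independent clauses on $N$ variables, each consisting of an ordered pair of distinct variables chosen uar and an independent pair of intervals from a fixed symmetric distribution. Suppose that $q_r\le9\lambda^r$ for all $r$, and that $2c\lambda<1$. Then the formula is unsatisfiable with probability $O_{c,\lambda}(1/N)$.
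\end{proposition}
\begin{proof}
We count bicycles whose path has $r$ clauses. There are at most $N(N-1)^r$ sequences of variables. For each edge of the path there are at most $2M$ choices of a clause and an orientation, and each has the required variables with probability $1/(N(N-1))$. Each of the two further clauses contributes a factor of at most $M(r+1)^2/N^2$. There are at most $r^2$ choices for the set of inner variables without a clash. Each choice cuts the path into at most three independent pieces, so the required clashes have probability at most $9^3\lambda^r$. Altogether, the expected number of bicycles is at most
\[
\frac{9^3c^2}{N}\sum_{r\ge1}(r+1)^6(2c\lambda)^r=O_{c,\lambda}(1/N).
\]
Now apply Lemma~\ref{lem:bicycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
The deletions depend only on the intervals. By Lemma~\ref{lem:chains}(b), Proposition~\ref{prop:2isat} applies to the shortened formula with $\lambda=1/5$. An interpretation which satisfies the shortened formula also satisfies the original one.
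\end{proof}

\section{The inner loop}\label{sec:inner}

Let $1\le m\le2.3n$. In this section we make two changes, both undone in Section~\ref{sec:outer}. First, we use the \emph{binomial model}: each triple of variables independently carries a clause, with three independent random intervals, with probability
\[
\theta:=m\Big/\binom n3\le\frac{13.8+o(1)}{n^2}.
\]
Second, we study the \emph{full run}, which ignores the stopping condition and any empty clauses, and performs rounds until all $n$ variables are used.

\subsection{Exposure}

Let $v_t$ be the value first given to $x_t$, before any repair, and let $F_t$ be the number of free steps among the first $t$. In step $t$ we expose the formula as follows.
\begin{enumerate}[(i)]
\item Once $x_t$ is chosen, expose its intervals in the clauses opened earlier. This determines~$v_t$.
\item \emph{Examine}, one at a time, the triples $\{x_s,x_t,y\}$ with $s<t$ and $y$ unused. That is, expose whether the triple carries a clause and, if so, the intervals of $x_s$ and $x_t$, but not that of $y$.
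\end{enumerate}
This is all the information that the full run needs, repairs included. No triple is examined twice, and whatever has not been exposed retains its original product distribution. Let $\Hist_t$ denote the history up to the end of step $t$.

The history $\Hist_{t-1}$ determines whether step $t$ is free. If it is forced, then $v_t=\bar x(I)$ for an interval $I$ not exposed before. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:value}
\Exp\bigl(p(v_t)\bigm|\Hist_{t-1}\bigr)=
\begin{cases}12/24&\text{in a free step,}\\ 13/24&\text{in a forced step.}\end{cases}
\end{equation}
Let $B_t$ be the number of clauses opened in step $t$ whose anchor and tail literals are both false, before any repair in that step. Let $S_t$ be the sum of $p(w)$ over the values $w$ of $x_1,\dots,x_{t-1}$ at the start of step $t$. Summing over the triples in~(ii), we see that $B_t$ has mean $\theta(n-t)S_t\,p(v_t)$ given $\Hist_{t-1}$ and $v_t$. Hence
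\begin{equation}\label{eq:rate}
\Exp(B_t\mid\Hist_{t-1})\le\rho_t:=\tfrac{13}{24}\,\theta\,(n-t)\,S_t .
\end{equation}

\subsection{Some likely events}

Put $D:=\lceil\log n\rceil$ and $K:=D^6$. An accident is \emph{early} if it occurs within the first $K$ steps of its round.

\begin{lemma}\label{lem:likely}
With probability $1-o(n^{-1/2})$, all of the following hold.
\begin{enumerate}[(a)]
\item No variable lies in more than $D$ clauses.
\item Every clause has been opened by the end of step $n-2K$.
\item No round has two early accidents, and at most $n^{2/3}$ rounds have one.
\item For all $0\le s<t\le n$,
\[
\sum_{s<i\le t}B_i\le\sum_{s<i\le t}\rho_i+D^2\sqrt{t-s}
\qquad\text{and}\qquad
\sum_{i\le t}p(v_i)\le\frac{13t-F_t}{24}+D^2\sqrt t .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number of clauses containing a given variable is binomial with mean $3m/n<7$. It reaches $D$ with probability at most $7^D/D!=n^{-\omega(1)}$.

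(b) A triple not examined by then has at least two unused variables. There are at most $2K^2n$ such triples, so the probability that one of them carries a clause is $O(K^2/n)$.

(c) The \emph{weight} of a triple is the number of accidents it would cause by carrying a clause. It is known just before the triple is examined. Fix $r\le n$, and watch the $r$th round until it ends, completes $K$ steps, or has opened more than $KD$ clauses. If (a) holds, we see all its early accidents.

In one step we watch at most $Kn$ triples whose anchor belongs to the round, at most $KDn$ whose head is a repeated one, and at most $K^2D$ with both properties. So in all we watch at most $N_1:=2K^2Dn$ triples of positive weight and at most $N_2:=K^3D$ of weight two. Each carries a clause with conditional probability $\theta$. Hence we see an accident with probability at most $N_1\theta=O(K^2D/n)$, and two or more with probability at most
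\[
(N_1\theta)^2+N_2\theta=O(K^4D^2/n^2).
\]
Sum over $r$, and apply Markov's inequality to the number of rounds in which we see an accident. The probability that (a) holds and (c) fails is $O(K^4D^2/n+K^2D/n^{2/3})$.

(d) The Azuma--Hoeffding inequality~\cite[Section~2.4]{JLR} says that adapted random variables $Z_i\in[0,D]$ satisfy, for $a>0$,
\[
\Prb\Bigl[\sum_{s<i\le t}\bigl(Z_i-\Exp(Z_i\mid\Hist_{i-1})\bigr)\ge a\Bigr]\le\exp\Bigl(-\frac{a^2}{2(t-s)D^2}\Bigr).
\]
For $a=D^2\sqrt{t-s}$ the bound is $e^{-D^2/2}=n^{-\omega(1)}$, so we may take a union bound over $s$ and $t$. Apply this to $Z_i=\min(B_i,D)$, which equals $B_i$ under~(a), and to $Z_i=p(v_i)$. Then use~\eqref{eq:rate} and~\eqref{eq:value}.
\end{proof}

\subsection{The length of a round}

The next lemma is deterministic. It is the only place where the precise constant $2.3$ matters.

\begin{lemma}\label{lem:short}
If $n$ is large and (a)--(d) hold, then every round has fewer than $K$ steps.
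\end{lemma}
\begin{proof}
Suppose not, and let $T$ be the first step which is the $K$th of its round. Up to step $T$ all accidents are early, and each repair is preceded by an accident in its round. By~(c), the repairs up to step $T$ change at most $Kn^{2/3}$ values.

Different forced steps serve different clauses. A served clause was either counted by some $B_i$ in the same round, or contains a variable changed by a repair in that round. So if step $s+1$ begins a round, and repairs change $R$ values during steps $s+1,\dots,t-1$, then (a) and~(d) give
\begin{equation}\label{eq:forced}
\#\{\text{forced steps among }s+1,\dots,t\}\le\sum_{s<i\le t}\rho_i+D^2\sqrt{t-s}+DR .
\end{equation}

We claim that $\rho_t\le0.998$ for all $t\le T$. Since only $o(n)$ values have been changed, (d) gives $S_t\le(13t-F_t)/24+o(n)$. As $13.8\,(13/24)^2<4.05$, it follows that
\begin{equation}\label{eq:parabola}
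\rho_t\le4.05\Bigl(1-\frac tn\Bigr)\Bigl(\frac tn-\frac{F_t}{13n}\Bigr)+o(1)\qquad(t\le T).
\end{equation}
In particular $\rho_t\le4.05\,t/n+o(1)$, which proves the claim for $t\le n/5$. If $T>n/5$, inserting this bound in~\eqref{eq:forced} shows that at most $4.05\,n/50+o(n)=0.081n+o(n)$ of the first $\lfloor n/5\rfloor$ steps are forced. For $n/5<t\le T$ we thus have $F_t\ge n/10$, and \eqref{eq:parabola} yields
\[
\rho_t\le4.05\max_u\,(1-u)\Bigl(u-\frac1{130}\Bigr)+o(1)=4.05\Bigl(\frac{129}{260}\Bigr)^2+o(1)\le0.997+o(1).
\]
This proves the claim.

Now apply~\eqref{eq:forced} to the first $\ell\le K$ steps of the round containing $T$. All but one of them are forced, so
\[
0.002\,\ell\le1+D^2\sqrt\ell+DR .
\]
If the round has a repair in its $j$th step, $j\le K$, then taking $\ell=j$ and $R=0$ shows that $j=O(D^4)$. This repair is the only one in the round, and it changes at most $j$ values. With or without a repair, we therefore have $R=O(D^4)$ for $\ell=K=D^6$. The inequality then reads $D^6=O(D^5)$, a contradiction.
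\end{proof}

\section{The outer loop}\label{sec:outer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $m\ge1$. Suppose that the full run satisfies (a)--(d). By Lemma~\ref{lem:short} all accidents are early, so by~(c) and Lemma~\ref{lem:accident} no empty clause is created. At the end of the round containing step $n-2K$, at least $K$ variables are unused, and by~(b) there is no 2- or 3-clause. Part~(1) of Algorithm~\ref{algo} is an initial segment of the full run, and it stops at this point at the latest. Thus, in the binomial model, with probability $1-o(n^{-1/2})$,
\begin{equation}\label{eq:stop}
\text{part (1) ends with no empty clause and at least $K$ unused variables.}
\end{equation}

We return to a fixed number of clauses by the argument known as Pittel's inequality~\cite[Section~1.4]{JLR}. The number of clauses in the binomial model has mean and mode $m$, and variance at most $m$. By Chebyshev's inequality, it equals $m$ with probability $\Omega(m^{-1/2})$. Conditioning on this event gives the uniformly random formula with distinct triples, and multiplies the failure probability by $O(\sqrt n)$. So~\eqref{eq:stop} holds whp for a uniformly random formula.

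It remains to treat part~(2), for which we use the model with $m$ independent clauses. Fix the random choices made by the algorithm in part~(1). At the end of that part, condition on the set $U$ of unused variables, on all opened clauses, and on the literals with used variables in the unopened clauses. Suppose we replace the remaining literals by any other literals on $U$, keeping the variables within each clause distinct. This changes neither the steps taken nor the numbers of 2- and 3-clauses at any time so far, so the algorithm stops in the same state. Hence the remaining parts of the unopened clauses are conditionally independent and uniformly random on $U$.

If~\eqref{eq:stop} holds, all opened clauses are satisfied. Part~(2) therefore solves a uniformly random 2-iSAT formula with $|U|\ge K$ variables and at most $c'|U|$ clauses. As $c'<3/2$, Lemma~\ref{lem:chains}(a) and Proposition~\ref{prop:2isat} with $\lambda=1/3$ show that this formula is satisfiable with probability $1-O_{c'}(1/K)=1-o(1)$. In that case the algorithm of~\cite{CCHS} completes a satisfying interpretation.
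\end{proof}

\section{Conclusions and outlook}

With late exposure, the constant in Theorem~\ref{thm:main} comes from the single estimate~\eqref{eq:parabola}. Ignoring the free steps there would keep the rate below $1$ only for ratios below $384/169\approx2.27$; a crude count of free steps in the first fifth of the run supplies the rest. The proof also shows that, for $m\le2.3n$, the full run whp satisfies the formula on its own, so the 2-iSAT stage could be omitted from Algorithm~\ref{algo}.

Theorem~\ref{thm:delete} shows that one may instead omit the Unit Clause stage, provided the deleted literal is chosen by length. We have not tried to optimize the constant $5/2$, and~\eqref{eq:disjoint} is not tight. It would be interesting to know the exact range of this deletion rule, and which rule is best.

\end{document}
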